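# A Worst-Case Analysis of 1-Norm Neighborhoods of Arbitrary Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-following interior-point methods usually keep every complementarity product above a fixed fraction of the average product. A 1-norm neighborhood of radius $\theta\geqslant 2$ does not: it allows $\lfloor\theta/2\rfloor$ of the $n$ products to be arbitrarily small. This work determines how many steps that freedom can save in the worst case. Let $0<\theta\leqslant 2(n-1)$ and $k=\lceil n-\theta/2\rceil$. It is proven that, over all strictly feasible linear programs with $n$ variables, the worst-case number of line segments needed to join two points of the central path inside the neighborhood is $2^{k/2}$, up to a factor that is polynomial in $k$ and $1/\theta$ and independent of $n$. The upper bound is an existence result. It follows from a decomposition of any compact arc of the central path into fewer than $2^{k/2+2}$ arcs, on each of which $k$ indices are polarized. The exponent $k/2$ is also obtained, with an extra factor $\log n$ in the upper bound, for every closed, convex and symmetric neighborhood in which the least number $k$ of positive products satisfies $2\leqslant k<n$.

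**Keywords:** Central path · 1-norm neighborhood · Straight-line complexity

## 1 Introduction

A path-following interior-point method (IPM) for Linear Programming (LP) moves along line segments near the central path. Predictor-corrector methods, including those of Mehrotra type [7], are of this kind. If the segments stay in a given neighborhood, then the least number of segments with which that neighborhood can be traversed, its *straight-line complexity* [2], bounds the number of steps from below, whatever directions are used.

Teixeira and De Almeida [10] study a Mehrotra-type algorithm in the 1-norm neighborhood. They motivate this choice by observing that the 1-norm lets a few products deviate strongly, provided that the others stay near the mean. Their radius is $\theta<1$, for which no product can approach zero. That becomes possible at $\theta=2$, and at $\theta=2(n-1)$ the neighborhood is the whole strictly feasible set, where one segment suffices. This raises the question studied here: *how does the worst-case number of segments depend on the radius, and how many products must be given up before it becomes polynomial?*

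Allamigeon, Benchimol, Gaubert and Joswig [1] proved that exponentially many segments may be needed in the wide neighborhood. Allamigeon, Gaubert and Vandame [3] extended this to all self-concordant barriers, with an instance that has $2d$ inequalities and needs $2^d-1$ segments. Kaul and Végh [6] gave an elementary proof for the instance of [1] and adapted it to Markov decision processes. These results concern neighborhoods in which every variable is within a bounded factor of its central value, so they do not cover $\theta\geqslant2$. In the other direction, Allamigeon, Dadush, Loho, Natura and Végh [2] gave an IPM whose iteration count is within a polynomial factor of the straight-line complexity (see also [5]). They bounded this count by $O\big(\binom nm n^{1.5}\log n\big)$ for $m$ equations. That bound does not improve when products are allowed to vanish.

In the present work the question is answered for every radius. For strictly feasible problems, $0<\theta\leqslant2(n-1)$ and $k=\lceil n-\theta/2\rceil$, the worst-case number of segments lies between
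$$\tfrac13\,2^{k/2}\qquad\text{and}\qquad O\big(2^{k/2}k^3\log(2k)\,(1+k^2/\theta^2)\big).$$
Thus, for $\theta\geqslant1$, it is polynomial in $n$ exactly when all but $O(\log n)$ products may vanish.

The main contribution is the upper bound, which does not involve $n$. It cannot be obtained by deleting $n-k$ variables, because those variables still shape the path and the $k$ products that are kept must be allowed to change along it. Instead, it is shown that any compact arc of the central path can be cut into fewer than $2^{k/2+2}$ arcs, on each of which $k$ indices are polarized: their primal or their dual variable changes by a factor of at most $n^{O(k^2)}$. To the best of our knowledge, no such decomposition has been published for general $k$.

Polarization comes from [2], as does the idea of following singular values along the path and across changes of partition. Lemma 2 is in the spirit of the description of straight parts of the path in [8,11]. The lower bound uses the instance of [1], with one inequality per level replaced by an equation and the last inequality repeated. That instance resembles the folding construction of [4], and the estimates used for it here are similar to those of [6].

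Section 2 fixes the notation, Sect. 3 contains the results and their proofs, and Sect. 4 concludes.

## 2 Preliminaries

Let $A$ be a real $m\times n$ matrix of rank $m$, with $n\geqslant2$, and let $\mathbb I=\{1,\dots,n\}$. Consider
$$\text{(P)}\ \ \min\{c^Tx: Ax=b,\ x\geqslant0\},\qquad \text{(D)}\ \ \max\{b^Tu: A^Tu+v=c,\ v\geqslant0\}.$$
The set $\mathbb F^\circ$ of feasible points $z=(x,u,v)$ with $x>0$ and $v>0$ is assumed to be nonempty, and $c^*$ is the optimal value. As usual, $X$ and $V$ are the diagonal matrices of $x$ and $v$, $e$ is the vector of ones, and $e_B$ is the indicator vector of $B$. Unmarked norms are Euclidean and logarithms are natural.

The duality measure $\mu(z)=x^Tv/n=(c^Tx-b^Tu)/n$ is affine on $\mathbb F^\circ$. For each vector $d>0$ there is a unique $z\in\mathbb F^\circ$ with $XVe=d$, and it depends smoothly on $d$ [9]. The choice $d=\mu e$ gives the central path $z(\mu)=(x(\mu),u(\mu),v(\mu))$.

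For $z,\tilde z\in\mathbb F^\circ$, the orthogonality of $x-\tilde x$ and $v-\tilde v$ gives
$$\tilde x^Tv+x^T\tilde v=n\mu(z)+n\mu(\tilde z).\tag{1}$$
Taking $z=z(\mu)$, it follows that
$$\tilde x\leqslant2n\,x(\mu),\qquad\tilde v\leqslant2n\,v(\mu)\qquad\text{whenever }\mu(\tilde z)\leqslant\mu.\tag{2}$$
By concavity of the geometric mean, every point $z$ of the segment joining $z',z''\in\mathbb F^\circ$ satisfies
$$x_iv_i\geqslant\min\{x_i'v_i',\,x_i''v_i''\},\qquad i\in\mathbb I.\tag{3}$$

The 1-norm neighborhood is
$$\mathbb V_1(\theta)=\{z\in\mathbb F^\circ:\ \|XVe-\mu(z)e\|_1\leqslant\theta\mu(z)\}.$$
The gap is normalized differently in [10]. The customary normalization is used here, so that the neighborhood contains the central path. The entries of $XVe-\mu(z)e$ sum to zero, so $z\in\mathbb F^\circ$ belongs to $\mathbb V_1(\theta)$ if and only if
$$\sum_{i\in\mathbb I}\min\{1,\ x_iv_i/\mu(z)\}\geqslant n-\theta/2.\tag{4}$$

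For a neighborhood $\mathbb V$, consider the least number of segments of a polygonal curve in $\mathbb V$ that joins $z(\mu')$ to $z(\mu'')$. Its supremum over all strictly feasible problems with $n$ variables and all $\mu'>\mu''>0$ is denoted by $L_n(\mathbb V)$.

For an interval $J=[\mu'',\mu']$ of positive numbers, put
$$\rho_i(J)=\frac{x_i(\mu')}{x_i(\mu'')},\qquad\sigma_i(J)=\frac{v_i(\mu')}{v_i(\mu'')},\qquad\text{so that}\quad\rho_i(J)\sigma_i(J)=\frac{\mu'}{\mu''}.$$
The index $i\in\mathbb I$ is *$\Gamma$-polarized* on $J$ if $\min\{\rho_i(J),\sigma_i(J)\}\leqslant\Gamma$. These ratios multiply when intervals are concatenated, and by (2) they are at least $1/(2n)$. Hence
$$\rho_i(J')\leqslant4n^2\rho_i(J),\qquad\sigma_i(J')\leqslant4n^2\sigma_i(J)\qquad\text{for }J'\subseteq J.\tag{5}$$

The problem is homogenized with two extra coordinates, numbered $0$ and $n+1$:
$$W=\{w=(w_0,\bar w,w_{n+1})\in\mathbb R^{n+2}:\ A\bar w=w_0b,\ \ w_{n+1}=c^T\bar w-w_0c^*\}.$$
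Let $D_\mu=\mathrm{diag}(1,x(\mu),\mu)$ and $W_\mu=D_\mu^{-1}W$. Put $\eta=\eta(\mu)=(c^*-b^Tu(\mu))/\mu\in[0,n]$. Substituting $c=A^Tu(\mu)+v(\mu)$ gives
$$W_\mu=\{(y_0,\bar y,y_{n+1}):\ \bar y-y_0e\in\ker AX(\mu),\ \ y_{n+1}=e^T\bar y-\eta y_0\}.\tag{6}$$
The vector $w(\mu)=(1,x(\mu),c^Tx(\mu)-c^*)$ lies in $W$, and $D_\mu^{-1}w(\mu)=(1,e,n-\eta)$ has norm at most $n+1$. Set $\rho_0=\sigma_{n+1}=1$ and $\rho_{n+1}=\sigma_0=\mu'/\mu''$. Then $(D_{\mu''}^{-1}w)_i=\rho_i(J)(D_{\mu'}^{-1}w)_i$ for all $n+2$ coordinates.

For $B\subseteq\mathbb I$, write $N=\mathbb I\setminus B$, $\hat B=B\cup\{0\}$ and $\hat N=N\cup\{n+1\}$. For a set $K$ of coordinates, write $\|w\|_{K,\mu}=\|(D_\mu^{-1}w)_K\|$. Let $H_{B,\mu}$ be the symmetric operator on $W_\mu$ whose quadratic form is $\|y_{\hat B}\|^2$. Its eigenvalues lie in $[0,1]$ and are continuous in $\mu$. Fix
$$\varepsilon=(2n)^{-3},\qquad\delta=\varepsilon^2/(1+\varepsilon^2).$$
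Let $r^+(B,\mu)$ count the eigenvalues that are at least $\delta$, and let $r^-(B,\mu)$ count those greater than $1-\delta$. By the Courant–Fischer theorem:

- $r^+(B,\mu)$ is the largest dimension of a subspace of $W$ on which $\|w\|_{\hat B,\mu}\geqslant\varepsilon\|w\|_{\hat N,\mu}$;
- $r^-(B,\mu)$ is the largest dimension of a subspace of $W$ whose nonzero vectors satisfy $\varepsilon\|w\|_{\hat B,\mu}>\|w\|_{\hat N,\mu}$.

The set $B$ *splits* at $\mu$ if $r^+(B,\mu)=r^-(B,\mu)$. If no set splits at $\mu$, then $\mu$ is a *turning point*. At a turning point, $r^+(B,\mu)\geqslant r^-(B,\mu)+1$ for every $B$.

## 3 Complexity Analysis

Lemmas 1 and 2 show that all indices are polarized on an interval without turning points. Lemma 3 and Proposition 1 limit the number of turning points that can be separated by intervals with few polarized indices. Together they give the decomposition in Theorem 1, which Lemma 4 converts into polygonal curves. Proposition 2 supplies the lower bound.

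**Lemma 1.** *Let $\pi_i=d\log x_i(\mu)/d\log\mu$. If $B$ splits at $\mu$, then $\pi_i<\frac12$ for $i\in B$ and $\pi_i>\frac12$ for $i\in N$.*

*Proof.* Let $P$ be the orthogonal projector onto $\ker AX(\mu)$. Differentiating the equations of the central path shows that $\pi\in\ker AX(\mu)$ and that $e-\pi$ is orthogonal to this kernel. So $\pi=Pe$.

Write $H=H_{B,\mu}$, and let $E$ set the entries in $\hat N$ to zero. For $y\in W_\mu$, the vector $Hy$ is the orthogonal projection of $Ey$ onto $W_\mu$. No eigenvalue of $H$ lies in $[\delta,1-\delta]$, so
$$\|Ey-Hy\|^2=y^TH(I-H)y\leqslant\varepsilon^2\|y\|^2.\tag{7}$$

First take $y=(1,e,n-\eta)$ and $y'=Hy$. By (6), $y_0'e-\bar y'\in\ker AX(\mu)$. Since $Ey=(1,e_B,0)$, inequality (7) gives
$$\|(I-P)e_N\|\leqslant\|y_0'e-\bar y'-e_N\|\leqslant\sqrt n\,|y_0'-1|+\|\bar y'-e_B\|\leqslant(n+1)^{3/2}\varepsilon.$$

Next take $y=(0,\bar y,e^T\bar y)$, where $\bar y$ is a unit vector of $\ker AX(\mu)$. Then $\|y\|\leqslant\sqrt{n+1}$. The vector $a=(-\eta,e,-1)$ is orthogonal to $W_\mu$ and has norm at most $n+1$. Therefore
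$$|e_B^T\bar y|=|a^T(Ey-Hy)|\leqslant(n+1)^{3/2}\varepsilon,$$
which means that $\|Pe_B\|\leqslant(n+1)^{3/2}\varepsilon$.

Finally, $\pi-e_N=Pe_B-(I-P)e_N$ has norm at most $2(n+1)^{3/2}\varepsilon<\frac12$. ∎

**Lemma 2.** *If $J=[\mu'',\mu']$ contains no turning point, then every index is $5n$-polarized on $J$.*

*Proof.* The sets $\{\mu: B\text{ splits at }\mu\}$ are open and cover $J$, and by Lemma 1 they are pairwise disjoint. Hence a single $B$ splits throughout $J$, and $r=r^+(B,\mu)=r^-(B,\mu)$ is constant there. Integrating the inequalities of Lemma 1 gives
$$\rho_i(J)\leqslant\sqrt{\mu'/\mu''}\leqslant\rho_j(J),\qquad i\in\hat B,\ j\in\hat N.\tag{8}$$

The large eigenvalues at $\mu''$ provide a subspace $W^B\subseteq W$ of dimension $r$. The small eigenvalues at $\mu'$ provide a subspace $W^N\subseteq W$ of codimension $r$. They satisfy
$$\|w\|_{\hat N,\mu}\leqslant\varepsilon\|w\|_{\hat B,\mu}\ \text{ on }W^B,\qquad\|w\|_{\hat B,\mu}\leqslant\varepsilon\|w\|_{\hat N,\mu}\ \text{ on }W^N,\tag{9}$$
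the first for $\mu=\mu''$ and the second for $\mu=\mu'$. By (8), both inequalities hold at both endpoints. In particular, $W=W^B\oplus W^N$.

For an endpoint $\mu$, decompose $w(\mu)=w^B+w^N$. By (9), the number $M=\max\{\|w^B\|_{\hat B,\mu},\|w^N\|_{\hat N,\mu}\}$ satisfies $M\leqslant n+1+\varepsilon M$. Since $(n+1)\varepsilon\leqslant\frac14$, this gives
$$\|w^B\|_{\hat N,\mu}\leqslant\tfrac12,\qquad\|w^N\|_{\hat B,\mu}\leqslant\tfrac12.\tag{10}$$

Use the decomposition at $\mu'$, and let $y=D_{\mu''}^{-1}w^B\in W_{\mu''}$. By (10), $|y_0|\leqslant\frac32$ and $y_i\geqslant\rho_i(J)/2$ for $i\in B$. With $Y=\sum_{i\in B}y_i$, the last equation of (6) and (9) give
$$Y\leqslant n|y_0|+\sqrt{n+1}\,\|y_{\hat N}\|\leqslant\tfrac32n+\tfrac14\big(\tfrac32+Y\big).$$
So $Y\leqslant2n+\frac12$, and $\rho_i(J)\leqslant5n$ for $i\in B$.

Now use the decomposition at $\mu''$, and let $y=(\mu'/\mu'')D_{\mu'}^{-1}w^N\in W_{\mu'}$. By (10), $|y_{n+1}|\leqslant n+\frac12$ and $y_i\geqslant\sigma_i(J)/2$ for $i\in N$. With $Y=\sum_{i\in N}y_i$, in the same way,
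$$Y\leqslant|y_{n+1}|+(n+1)\|y_{\hat B}\|\leqslant|y_{n+1}|+\tfrac14\big(|y_{n+1}|+Y\big).$$
So $Y\leqslant\frac53(n+\frac12)$, and $\sigma_i(J)\leqslant5n$ for $i\in N$. ∎

A partition $(B,N)$ of $\mathbb I$ is called *separated* on $J$ if
$$\min_{i\in\hat N}\rho_i(J)>\varepsilon^{-2}\max_{i\in\hat B}\rho_i(J).$$
The next lemma charges each turning point to an index entering $B$, and also to an index leaving $N$. It does not assume that every index is polarized.

**Lemma 3.** *Let $\mu_0>\dots>\mu_s$ be turning points, with $s\geqslant1$. For $1\leqslant j\leqslant s$, let $(B_j,N_j)$ be separated on $[\mu_j,\mu_{j-1}]$. Then*
$$s\leqslant\sum_{j=1}^s|K_j|-\sum_{j=1}^{s-1}|K_j\cap K_{j+1}|$$
*holds both for the sets $K_j=B_j$ and for the sets $K_j=N_j$.*

*Proof.* Suppose that $w\neq0$ and $\|w\|_{\hat B_j,\mu_j}\geqslant\varepsilon\|w\|_{\hat N_j,\mu_j}$. Separation then implies $\varepsilon\|w\|_{\hat B_j,\mu_{j-1}}>\|w\|_{\hat N_j,\mu_{j-1}}$. As $\mu_{j-1}$ is a turning point,
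$$r^+(B_j,\mu_j)\leqslant r^-(B_j,\mu_{j-1})\leqslant r^+(B_j,\mu_{j-1})-1.$$

For any sets $B$ and $B'$, one also has
$$r^+(B',\mu)\leqslant r^+(B,\mu)+|B'\setminus B|.$$
Indeed, take a subspace attaining $r^+(B',\mu)$ and impose $w_i=0$ for $i\in B'\setminus B$. The remaining vectors satisfy
$$\|w\|_{\hat B,\mu}\geqslant\|w\|_{\hat B',\mu}\geqslant\varepsilon\|w\|_{\hat N',\mu}\geqslant\varepsilon\|w\|_{\hat N,\mu}.$$

Applying the two estimates alternately yields
$$s\leqslant r^+(B_1,\mu_0)-r^+(B_s,\mu_s)+\sum_{j=1}^{s-1}|B_{j+1}\setminus B_j|.\tag{11}$$

The map $w\mapsto w_{\hat B_1}$ is injective on a subspace attaining $r^+(B_1,\mu_0)$, so $r^+(B_1,\mu_0)\leqslant|B_1|+1$. Also $r^+(B_s,\mu_s)\geqslant1$, because $\mu_s$ is a turning point. Thus (11) gives $s\leqslant|B_1|+\sum_j|B_{j+1}\setminus B_j|$, which is the first claim.

For the second, $r^+(B_1,\mu_0)\leqslant\dim W$. The subspace defined by $w_{\hat N_s}=0$ shows that $r^-(B_s,\mu_s)\geqslant\dim W-|N_s|-1$, and so $r^+(B_s,\mu_s)\geqslant\dim W-|N_s|$. Since $B_{j+1}\setminus B_j=N_j\setminus N_{j+1}$, inequality (11) gives $s\leqslant|N_s|+\sum_j|N_j\setminus N_{j+1}|$. ∎

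Lemma 3 is now applied at all dyadic scales. On average, each halving of the scale produces one more nearly constant primal variable and one more nearly constant dual variable. This is the origin of the exponent $k/2$.

**Proposition 1.** *Let $1\leqslant k\leqslant n$, $p=\lfloor k/2\rfloor+1$, $\omega=(2n)^3$ and $\Gamma=\omega^{2pk+2}$. Let $\mu_0>\dots>\mu_M$ be turning points, with $M=2^p-1$. Then at least $k$ indices are $\Gamma$-polarized on one of the intervals $[\mu_{a+1},\mu_a]$.*

*Proof.* Suppose not. For $0\leqslant l<p$ and $0\leqslant a\leqslant M-2^l$, put $J_{l,a}=[\mu_{a+2^l},\mu_a]$. On each $J_{0,a}$ some index is not $\Gamma$-polarized, so $\mu_a/\mu_{a+1}>\Gamma^2$. Hence no index has both of its ratios at most $\Gamma$, and
$$|\{i\in\mathbb I:\rho_i(J_{0,a})\leqslant\Gamma\}|+|\{i\in\mathbb I:\sigma_i(J_{0,a})\leqslant\Gamma\}|\leqslant k-1.\tag{12}$$

Fix $l$ and $a$. By (5) and (12), at most $k-1$ indices $i\in\mathbb I$ have $\rho_i(J_{l,a})\leqslant\omega^{2pk+1}$. Therefore, among the $k$ integers $h$ with
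$$(p-1-l)k<h\leqslant(p-l)k,$$
there is one for which no $\rho_i(J_{l,a})$, $i\in\mathbb I$, lies in $(\omega^{2h-1},\omega^{2h+1}]$. Choose such an $h$ and define
$$K_{l,a}=\{i\in\mathbb I:\ \rho_i(J_{l,a})\leqslant\omega^{2h-1}\}.$$
Since $\omega=1/\varepsilon$, $\rho_0=1$ and $\rho_{n+1}>\Gamma^2$, the partition with $B=K_{l,a}$ is separated on $J_{l,a}$.

The integers chosen at level $l$ exceed those chosen at level $l+1$. Together with (5) and $4n^2\leqslant\omega^2$, this gives
$$K_{l+1,a}\subseteq K_{l,a}\cap K_{l,a+2^l}.\tag{13}$$

Let $S_l=\sum_a|K_{l,a}|$ and $S_p=0$. For each residue modulo $2^l$, apply Lemma 3 to the points $\mu_a$ whose subscripts have that residue, and add the resulting inequalities. Each of the $2^p-2^l$ intervals of level $l$ occurs once. The pairs of consecutive intervals correspond exactly to the intervals of level $l+1$. By (13),
$$2^p-2^l\leqslant S_l-S_{l+1},\qquad0\leqslant l<p.$$
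Summing over $l$ gives $S_0\geqslant p2^p-M>(p-1)M$. Consequently, the first term of (12) has average greater than $p-1$ over the $M$ values of $a$.

Repeat the construction with $\sigma$ in place of $\rho$. Now $\sigma_{n+1}=1$, $\sigma_0>\Gamma^2$, and $\rho_i\sigma_i$ does not depend on $i$. So the partition with $N=K_{l,a}$ is separated, and the second claim of Lemma 3 applies. The second term of (12) therefore also has average greater than $p-1$. Since $2(p-1)\geqslant k-1$, this contradicts (12). ∎

The decomposition of the central path follows.

**Theorem 1.** *Let $1\leqslant k\leqslant n$ and $\Gamma_k=(2n)^{15k^2}$. For every strictly feasible problem, every interval $[\mu'',\mu']$ with $0<\mu''<\mu'$ can be divided into fewer than $2^{k/2+2}$ intervals, on each of which at least $k$ indices are $\Gamma_k$-polarized.*

*Proof.* Let $p$ and $\Gamma$ be as in Proposition 1. Since $p\leqslant k$, one has $\Gamma_k>4n^2\Gamma>5n$.

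Put $\nu_0=\mu'$. While $\nu_{j-1}>\mu''$, let $\nu_j$ be the least $\nu\in[\mu'',\nu_{j-1}]$ such that at least $k$ indices are $\Gamma_k$-polarized on $[\nu,\nu_{j-1}]$. By continuity, $\nu_j$ exists and is smaller than $\nu_{j-1}$. Call the piece $[\nu_j,\nu_{j-1}]$ *full* if $\nu_j>\mu''$.

On a full piece, fewer than $k$ indices satisfy $\min\{\rho_i,\sigma_i\}<\Gamma_k$, since otherwise $\nu_j$ could be decreased. By Lemma 2, every full piece thus contains a turning point.

Suppose that there are $2^{p+1}-1$ full pieces, and select a turning point in each odd-numbered one. This gives $2^p$ turning points, and any two consecutive ones enclose a full piece. By Proposition 1 and (5), at least $k$ indices are $4n^2\Gamma$-polarized on some full piece, a contradiction. The process therefore ends with at most $2^{p+1}-1<2^{k/2+2}$ pieces. ∎

To traverse one piece, almost all of the duality gap is placed on its polarized indices. Let $\psi(t)=t-1-\log t\geqslant0$, and recall that $\psi(t)\geqslant(1-t)^2/2$ for $0<t\leqslant1$.

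**Lemma 4.** *Let $S$ be a set of $k\geqslant1$ indices that are $\Gamma$-polarized on $J=[\mu'',\mu']$, with $\Gamma\geqslant1$, and let $0<\zeta<1$. There is a vector $d>0$ with $e^Td=n$, $d\leqslant(n/k)e$ and $d_i\geqslant1$ for $i\in S$ that has the following property. The points with $XVe=\mu'd$ and $XVe=\mu''d$ are joined by a polygonal curve in $\mathbb F^\circ$ that has at most*
$$1+\frac{2k\log(16n^4\Gamma)}{\psi(\zeta)}$$
*segments and on which $x_iv_i\geqslant\zeta\frac nk\,\mu(z)$ for all $i\in S$.*

*Proof.* If $k=n$, take $\beta=1$ and $d=e$. Otherwise take $\beta\in[1,n/k)$, and let $d_i=\beta$ on $S$ and $d_i=(n-k\beta)/(n-k)$ elsewhere. Put $\xi=\zeta n/(k\beta)$. Choosing $\beta$ close enough to $n/k$, in both cases
$$\xi<1,\qquad\psi(\xi)-2(n/\beta-k)\geqslant\psi(\zeta)/2.\tag{14}$$

Let $\tilde z(\mu)$ be the point with products $\mu d$. For $i\in S$, define $a_i(\mu)=\tilde x_i(\mu)$ if $\rho_i(J)\leqslant\Gamma$, and $a_i(\mu)=\tilde v_i(\mu)$ otherwise. Let $f(\mu)=\sum_{i\in S}\log a_i(\mu)$.

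For $i\in S$, inequality (2) and $\tilde x_i\tilde v_i\geqslant\mu$ show that $\tilde x_i(\mu)$ and $\tilde v_i(\mu)$ are within a factor $2n$ of $x_i(\mu)$ and $v_i(\mu)$. By (5),
$$f(\mu')-f(\nu)\leqslant k\log(16n^4\Gamma),\qquad\nu\in J.\tag{15}$$

Take $\nu''<\nu'$ in $J$, and put $t=\nu''/\nu'$ and $q_i=a_i(\nu'')/a_i(\nu')$. At $z=(1-\lambda)\tilde z(\nu')+\lambda\tilde z(\nu'')$, with $0\leqslant\lambda\leqslant1$ and $i\in S$,
$$\begin{aligned}x_iv_i&=\beta\nu'\big[(1-\lambda)^2+\lambda^2t+\lambda(1-\lambda)(q_i+t/q_i)\big],\\ \mu(z)&=\nu'\big[(1-\lambda)^2+\lambda^2t+\lambda(1-\lambda)(1+t)\big].\end{aligned}$$
If $q_i\geqslant\xi$, then $q_i+t/q_i\geqslant\xi(1+t)$. This is immediate for $q_i\leqslant1$, and for $q_i>1$ it follows from $(q_i-1)(1-t/q_i)\geqslant0$. Hence the whole segment satisfies $x_iv_i\geqslant\beta\xi\mu(z)=\zeta\frac nk\mu(z)$ on $S$ whenever $\min_iq_i\geqslant\xi$.

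Identity (1) gives $\sum_{i\in S}(q_i+t/q_i)\leqslant(1+t)n/\beta$. Substituting $q_i=1+\log q_i+\psi(q_i)$ and $1/q_i\geqslant1-\log q_i$, one obtains
$$(1-t)\big(f(\nu')-f(\nu'')\big)\geqslant\sum_{i\in S}\psi(q_i)-2(n/\beta-k).$$
By (14), $f(\nu')-f(\nu'')\geqslant\psi(\zeta)/2$ whenever $\min_iq_i=\xi$.

Starting at $\mu'$, construct each segment by decreasing $\nu''$ until $\min_iq_i=\xi$ or $\nu''=\mu''$. Every segment that ends before $\mu''$ lowers $f$ by at least $\psi(\zeta)/2$, so (15) gives the stated count. ∎

The next result shows that the exponent cannot be reduced.

**Proposition 2.** *Let $1\leqslant k\leqslant n$ and $\gamma>0$. There are a strictly feasible problem with $n$ variables and values $\mu'>\mu''>0$ with the following property. If a polygonal curve in $\mathbb F^\circ$ joins $z(\mu')$ to $z(\mu'')$, and at each of its points at least $k$ indices satisfy $x_iv_i\geqslant\gamma\mu(z)$, then it has at least $2^{k/2}/3$ segments.*

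*Proof.* The claim is trivial for $k\leqslant2$. Otherwise, let $\ell=\lfloor(k-1)/2\rfloor\geqslant1$, take $T>\max\{1,2^{2\ell+3}n/\gamma\}$, and put $T_j=T^{2^{\ell-1-j}}$. With free variables $\alpha_0,\lambda_0,\dots,\lambda_{\ell-1}$, define the affine functions
$$\beta_0=1,\qquad\alpha_{j+1}=(\alpha_j+\beta_j)/T_j,\qquad\beta_{j+1}=T_j\lambda_j,\qquad0\leqslant j<\ell.$$
Consider the problem
$$\min\ \alpha_0\quad\text{subject to}\quad\lambda_j\leqslant\alpha_j,\quad\lambda_j\leqslant\beta_j\quad(0\leqslant j<\ell),\qquad\beta_\ell\geqslant0,$$
where the last inequality is written $n-2\ell\geqslant1$ times. The vector $x$ of the $n$ slacks determines the free variables, so in terms of $x$ this is a problem of the form (P), up to a constant in the objective. Backward induction shows that all $\lambda_j$ are nonnegative at a feasible point. The minimum of $\alpha_0$ is therefore $0$, attained when all free variables vanish.

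For real $t$, define
$$\phi_0=t,\qquad\phi_{j+1}=|\phi_j|-2^{\ell-1-j},\qquad\bar\alpha_j=T^{t+\phi_j},\qquad\bar\beta_j=T^{t-\phi_j}.$$
Then $\bar\alpha_0=T^{2t}$, $\bar\beta_0=1$, and
$$\bar\alpha_{j+1}=\max\{\bar\alpha_j,\bar\beta_j\}/T_j,\qquad\bar\beta_{j+1}=T_j\min\{\bar\alpha_j,\bar\beta_j\}.$$
Induction on $j$ gives three facts:

1. If $|t|\leqslant2^\ell$, then $|\phi_j|\leqslant2^{\ell-j}$. In particular, $|\phi_\ell|\leqslant1$.
2. Every feasible point with $\alpha_0\leqslant T^{2t}$ has $\alpha_j\leqslant2^j\bar\alpha_j$ and $\beta_j\leqslant2^j\bar\beta_j$.
3. The choice $\alpha_0=T^{2t}$, $\lambda_j=\frac12\min\{\alpha_j,\beta_j\}$ is strictly feasible and has $\alpha_j\geqslant2^{-j}\bar\alpha_j$ and $\beta_j\geqslant2^{-j}\bar\beta_j$. Denote its slack vector by $\hat x$.

By the second fact the level sets are bounded, so the dual is strictly feasible too.

Let $z\in\mathbb F^\circ$ have $n\mu(z)=T^{2t}$, with $|t|\leqslant2^\ell$. Its primal and dual optimality gaps are both at most $T^{2t}$. Hence $\alpha_0\leqslant T^{2t}$ and $\hat x^Tv=c^T\hat x-b^Tu\leqslant2T^{2t}$. For each copy $i$ of the last inequality, the three facts now give
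$$x_i\leqslant2^\ell T^{t+1},\qquad v_i\leqslant2T^{2t}/\hat x_i\leqslant2^{\ell+1}T^{t+1}.\tag{16}$$

Take $n\mu'=T^{2^{\ell+1}}$ and $n\mu''=T^{-2^{\ell+1}}$. Suppose that one segment of the curve contains points $z^+$ and $z^-$ with parameters $t+\frac32$ and $t-\frac32$, both in $[-2^\ell,2^\ell]$. The point $z$ with parameter $t$ is a convex combination of them in which $z^+$ has weight at most $T^{-3}$. Applying (16) to $z^+$ and $z^-$ gives
$$x_i\leqslant2^{\ell+1}T^{t-1/2},\qquad v_i\leqslant2^{\ell+2}T^{t-1/2}.$$
So $x_iv_i\leqslant2^{2\ell+3}n\mu(z)/T<\gamma\mu(z)$ for every copy $i$. Only $2\ell<k$ other indices remain, a contradiction.

Thus each segment covers a part of $[-2^\ell,2^\ell]$ of length less than $3$. At least $2^{\ell+1}/3\geqslant2^{k/2}/3$ segments are needed. ∎

The question of the introduction can now be answered. Below, $C$ denotes an absolute constant.

**Theorem 2.** *Let $n\geqslant2$, $0<\theta\leqslant2(n-1)$ and $k=\lceil n-\theta/2\rceil$. Then*
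$$\tfrac13\,2^{k/2}\ \leqslant\ L_n(\mathbb V_1(\theta))\ \leqslant\ C\,2^{k/2}k^3\log(2k)\Big(1+\frac{k^2}{\theta^2}\Big).$$

*Proof.* Put $\kappa=n-\theta/2\in(k-1,k]$ and $\gamma=(\kappa-k+1)/n$. By (4), at each point of $\mathbb V_1(\theta)$ at least $k$ indices satisfy $x_iv_i\geqslant\gamma\mu(z)$. Proposition 2 gives the lower bound.

For the upper bound, divide $[\mu'',\mu']$ as in Theorem 1. On each piece, apply Lemma 4 to $k$ polarized indices, with $\zeta=\kappa/n$. The resulting curve has $x_iv_i\geqslant(\kappa/k)\mu(z)$ on $S$, so it lies in $\mathbb V_1(\theta)$ by (4).

Join each end of this curve to the central point with the same duality measure. By (3), these two segments have $x_iv_i\geqslant\mu(z)$ on $S$, so they also lie in $\mathbb V_1(\theta)$. Since $\log(16n^4\Gamma_k)\leqslant19k^2\log(2n)$, the total number of segments is at most
$$2^{k/2+2}\Big(3+38k^3\,\frac{\log(2n)}{\psi(\zeta)}\Big).$$

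It remains to remove $n$. If $n\geqslant9k^2$, then $\zeta\leqslant1/(3\sqrt n)$, so $\psi(\zeta)\geqslant\frac12\log n$ and the quotient is at most $4$. If $n<9k^2$, then $\log(2n)=O(\log 2k)$. Moreover, $n\leqslant k+\theta/2$ gives
$$\frac1{\psi(\zeta)}\leqslant\frac{8n^2}{\theta^2}\leqslant4+\frac{16k^2}{\theta^2}.$$
The bound follows in both cases. ∎

In particular, for radii $1\leqslant\theta(n)\leqslant2(n-1)$, the quantity $L_n(\mathbb V_1(\theta))$ is bounded if and only if $2n-\theta=O(1)$. It is polynomially bounded if and only if $2n-\theta=O(\log n)$. At the other end, a fixed $\theta<2$ gives $k=n$, and the order $2^{n/2}$ agrees with that of the lower bound in [3].

The last result shows that the same parameter governs other proximity measures.

**Theorem 3.** *Let $\mathcal C$ be a nonempty closed convex subset of $\{d\geqslant0:e^Td=n\}$ that is invariant under permutations of the coordinates. Let $\mathbb V_{\mathcal C}=\{z\in\mathbb F^\circ:XVe/\mu(z)\in\mathcal C\}$, and let $k$ be the least number of positive entries of a vector in $\mathcal C$. If $2\leqslant k<n$, then*
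$$\tfrac13\,2^{k/2}\ \leqslant\ L_n(\mathbb V_{\mathcal C})\ \leqslant\ C\,2^{k/2}k^7\log(2n).$$

*Proof.* The $k$th largest entry is continuous and positive on the compact set $\mathcal C$, so it is at least some $\gamma>0$. Proposition 2 gives the lower bound.

Averaging a vector with $k$ positive entries over the permutations of its support shows that $(n/k)e_S\in\mathcal C$ for every set $S$ of $k$ indices. These vectors are the vertices of the polytope $\{0\leqslant d\leqslant(n/k)e,\ e^Td=n\}$, which is therefore contained in $\mathcal C$. So it suffices to keep every normalized product $x_iv_i/\mu(z)$ at most $n/k$.

Apply Theorem 1 and Lemma 4 with $k+1$ indices and $\zeta=1-1/k^2$. On the resulting curves, $k+1$ normalized products are at least $n(k-1)/k^2$. Hence every normalized product is at most $n-n(k-1)/k=n/k$.

It remains to connect a central point $z(\nu)$ to the point with products $\nu d$, where $d$ is given by Lemma 4. Put $s=k(k+1)$, and join successively the points with products $\nu d^j$, where
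$$d^j=e+\tfrac js(d-e),\qquad0\leqslant j\leqslant s.$$
All entries of $d^j$ are at most $n/(k+1)$. By (3), the normalized products on each of these segments dominate the entrywise minimum of $d^j$ and $d^{j+1}$. The entries of this minimum sum to $n-\frac12\|d^{j+1}-d^j\|_1\geqslant n-n/s$. So no normalized product exceeds $n/(k+1)+n/s=n/k$.

Since $\psi(\zeta)\geqslant1/(2k^4)$, each of the fewer than $2^{(k+1)/2+2}$ pieces uses $O(k^7\log2n)$ segments. ∎

The proof shows that $k$ can be found by testing the vectors $(n/k)e_S$. The table lists some common measures, and Theorem 3 applies to each of them when $2\leqslant k<n$.

| Condition on $d=XVe/\mu(z)$ | $k$ |
|---|---|
| $\lVert d-e\rVert_2\leqslant\theta$ | $\lceil n^2/(n+\theta^2)\rceil$ |
| $\lVert d-e\rVert_\infty\leqslant\theta$, with $\theta\geqslant1$ | $\lceil n/(1+\theta)\rceil$ |
| $\frac1n\sum_id_i\log d_i\leqslant\theta$ | $\lceil n\exp(-\theta)\rceil$ |

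## 4 Conclusions

For strictly feasible problems and $0<\theta\leqslant2(n-1)$, the worst-case straight-line complexity of the 1-norm neighborhood is $2^{k/2}$, with $k=\lceil n-\theta/2\rceil$, up to a factor polynomial in $k$ and $1/\theta$. Up to that factor, each complementarity product that is allowed to vanish divides the worst case by $\sqrt2$. Tolerating a few extreme products, or even a fixed fraction of them smaller than one, therefore leaves it exponential. On the other hand, the number of segments is bounded in terms of $k$ alone for $\theta\geqslant1$, however large the problem is.

The lower bound applies to every method whose steps, and not merely whose iterates, remain in the neighborhood. Its instances have data of bit length exponential in $k$, so it is compatible with the usual iteration bounds involving $|\log\epsilon|$. The upper bound shows that a short curve exists, but it does not provide an algorithm for finding one. Two questions remain open: the exact polynomial factor in Theorem 2, and whether a method that solves only a few linear systems per step can attain the bound when $k$ is much smaller than $n$.
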